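# Modular Adaptive Rejection Sampling on a Line Segment

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular Adaptive Rejection Sampling (MARS) draws from combinations of language models using upper bounds that it tightens as it runs. Its main theorem says that the samples are *exact*, that the acceptance probability is *monotone*, and that the sampler *terminates*. The existing proof combines three inductive arguments about the bounds with a telescoping product of their old and new values. We prove the full theorem by laying the bounds out as nested intervals, as in arithmetic coding, and leaving a *gap* wherever a bound is loose. An iteration of MARS then decodes a uniform random point, and learning deletes gaps. The theorem follows because the interval of an output is never cut. The same construction shows exactly when the theorem's bound on output length can be dropped.

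## 1 Introduction

Products, minima, and mixtures of language models assign a weight $\varphi(w)$ to each output $w$, but their normalizing constant $Z$ is generally out of reach. MARS (Anonymous, 2027) samples from $\varphi/Z$ without computing $Z$. It walks down a trie of upper bounds, sometimes rejects, and lowers bounds along the way. Its main guarantee is Theorem A.3 of that paper, which we call *the source*. A proof must explain why changing the bounds, even during a walk, leaves the output distribution intact.

**Proofs by cancellation.** The source proves that the stored bounds stay below their initial values, stay above the target weight, and fall as the trie grows. It then multiplies transition probabilities along a path and cancels old and new bounds. For fixed bounds, this kind of sampler and argument goes back at least to Huber (2006) and Law (2009).

**Proofs by conditioning.** Under a hard constraint, an adaptive sampler draws from a language model conditioned on avoiding a growing set of invalid sequences (Parys et al., 2026; Shihab et al., 2026). Exactness and monotonicity are then immediate. This argument does not directly cover MARS, where the removed mass is the looseness of a bound and need not correspond to any invalid sequence.

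**Our approach.** We condition on a set of real numbers instead. Each prefix gets an interval whose length is its initial bound. Its children occupy part of that interval, and the rest is a gap. Every bound that MARS ever stores is the length of what remains of an interval after some gaps are deleted, so the inequalities between bounds become inclusions of sets.

We make two contributions. (1) A **short, self-contained proof** of the main theorem of MARS, for every envelope and for the unchanged algorithm (Section 3; Lemma A.1 and Theorem A.2). (2) Two **by-products**: a necessary and sufficient replacement for the length bound, and a brief derivation of the source's diminishing-returns theorem (Appendix A).

## 2 Sampling from an Envelope

In this section, we recall the setting and the algorithm, using the notation of the source.

Let $\Sigma$ be a finite set of tokens, and let $\Sigma_\$=\Sigma\cup\{\$\}$ add an end marker. Sequences in $\Sigma^*$ are *incomplete* and those in $\Sigma^*\$$ are *complete*. We write $\varepsilon$ for the empty sequence and $u\preceq v$ if $u$ is a prefix of $v$, possibly equal to it. Throughout, $w$ ranges over complete sequences and $a$ over $\Sigma_\$$. A *target* is a weight $\varphi(w)\ge0$ with $Z=\sum_w\varphi(w)>0$.

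**Definition 2.1 (Envelope).** A function $E$ from sequences to $\mathbb R_{\ge0}$ is an *envelope* for $\varphi$ if **(i)** $E(w)\ge\varphi(w)$ for all complete $w$, and **(ii)** $E(u)\ge\sum_aE(ua)$ for all incomplete $u$.

At a complete sequence, MARS uses $\varphi(w)$ and ignores $E(w)$. Lowering $E(w)$ to $\varphi(w)$ therefore changes nothing in the algorithm, and it preserves (i) and (ii). **From now on, $E(w)=\varphi(w)$.**

The source also assumes a maximum output length $L$: sequences with more than $L$ tokens from $\Sigma$ are unavailable, which we express by letting $E$ vanish on them. We use this only to ensure that each iteration ends.

**The MARS algorithm.** The *state* is a finite prefix-closed set $\mathcal K\subseteq\Sigma^*$ of *expanded* sequences, initially empty. It determines the *masses*

$$
q_u=\sum_a q_{ua}\quad\text{if }u\in\mathcal K,\qquad\qquad q_u=E(u)\quad\text{if }u\notin\mathcal K. \tag{1}
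$$

These equations have exactly one solution, obtained by evaluating them from the longest elements of $\mathcal K$ upward. Each iteration performs a *descent*, which starts at $u=\varepsilon$ and repeats the following rules.

- **(D1)** If $u$ is complete, yield $u$ and stop.
- **(D2)** If $u\in\mathcal K$, move to $ua$ with probability $q_{ua}/q_u$.
- **(D3)** Otherwise, *expand* $u$ by computing $t=\sum_aE(ua)$. With probability $1-t/E(u)$, reject and stop. If the descent survives, move to $ua$ with probability $E(ua)/t$.

Whether the descent yields or rejects, the sequences it expanded are then added to $\mathcal K$. They lie on a path from the root, so $\mathcal K$ stays prefix-closed.

The source's implementation updates the masses of $u$ and its ancestors as soon as $u$ is expanded. This is the same process: (D3) already uses the new mass $t$ of $u$, and a descent never returns to an ancestor.

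## 3 A Descent Is a Uniform Point

In this section, we give the one construction that the proof needs.

**Intervals and gaps.** Let $I_\varepsilon=[0,E(\varepsilon))$. Suppose an incomplete $u$ has been given an interval $I_u$ of length $E(u)$. Starting from its left end, place consecutive half-open intervals $I_{ua}$ of lengths $E(ua)$, in a fixed token order. They fit by (ii). The remainder is the *gap* $S_u$:

$$
I_u=S_u\ \sqcup\ \bigsqcup_a I_{ua}. \tag{2}
$$

Empty intervals are allowed. The layout is fixed once and does not depend on the state. The *live set* of a state is what remains after deleting the gaps of its expanded sequences:

$$
A_{\mathcal K}=I_\varepsilon\setminus\bigcup_{v\in\mathcal K}S_v. \tag{3}
$$

**Decoding.** To *decode* a point $x\in I_\varepsilon$, start at $\varepsilon$. At an incomplete $u$, reject if $x\in S_u$, and otherwise move to the child whose interval contains $x$. At a complete sequence, yield it. Thus decoding visits $u$ exactly when $x\in I_u$.

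**Example 3.1 (Three outputs).** Let $\Sigma=\{\mathtt0,\mathtt1\}$ and $L=1$. Give the outputs `$`, `0$`, `1$` the weights $1,3,2$, so that $Z=6$, and take $E(\varepsilon)=12$, $E(\mathtt0)=5$, $E(\mathtt1)=4$. The point $x=5$ visits $\varepsilon$ and $\mathtt0$ and is rejected in $S_{\mathtt0}$. The new state is $\{\varepsilon,\mathtt0\}$. Its live set $[0,4)\cup[6,10)$ has length $8$, which is also the root mass $1+3+4$ given by (1). The outputs now fill $6/8$ of the live set instead of $6/12$, still in the ratio $1:3:2$.

```
           0   1           4       6       8       10      12
depth 1    | $ |         0         |       1       |  S_ε  |
depth 2    | $ |    0$     |  S_0  |  1$   |  S_1  |  S_ε  |
live set   |===============|       |===============|
```

*Figure 1: The layout of Example 3.1 and the live set after one rejection.*

In Appendix A we check that a descent is distributed as the decoding of a uniform point of the live set (Lemma A.1). The live set only shrinks, and it always contains the whole interval of every output. These two facts give the main theorem (Theorem A.2).

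## 4 Evaluation

We compare the proofs by the work each step requires. Table 1 lists the steps.

| Step | Proof in the source | Proof here |
|---|---|---|
| Masses stay below the envelope | Induction on the trie (Lemma A.1(a)) | $A_{\mathcal K}\subseteq I_\varepsilon$ |
| Masses stay above the target | Simultaneous induction on two claims (Lemma A.1(b)) | $I_w\subseteq A_{\mathcal K}$ |
| The root mass never grows | Insert nodes one at a time and track ancestors (Lemma A.1(c)) | $A_{\mathcal K'}\subseteq A_{\mathcal K}$ |
| Probability of yielding $w$ | Telescope old and new masses (Lemma A.2) | Ratio of two lengths |
| Paths through zero masses | Two extra cases, using Lemma A.1(b) | The same ratio |

*Table 1: Steps in the two proofs. Lemma numbers in the table are those of the source.*

**What remains to be checked.** The right column rests on the recursive layout (2) and on one lemma. That lemma verifies, at a single node, that lengths obey (1) and that decoding obeys (D2) and (D3). No inequality is carried through the trie, and no product along a path is formed.

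**Comparison with a shortened cancellation proof.** One can also shorten the source's argument by treating the masses at the start of a descent as a fixed bound and applying the analysis of Huber and Law. Our saving over that route is smaller. Written out, however, it still needs the path product, with care at zero masses, and a separate argument comparing the masses of two states. Here one description of the state supplies both exactness and monotonicity.

## 5 Additional Related Work

The ingredients of our proof are known; our contribution is to combine them into a proof of the MARS theorem. Nested intervals come from arithmetic coding (Witten et al., 1987). Han & Hoshi (1997) use them for random generation, and Vilnis et al. (2023) sample a language model by decoding a uniform point. Keeping a uniform point when it falls in a good region is the idea of von Neumann (1951).

Envelopes are the *nesting bounds* of Kuck et al. (2019). They describe the Huber–Law proposal as the target with added slack elements, and they also tighten bounds when slack is encountered. Our gaps are these slack elements placed on a line. Tries that store the mass remaining after deletions appear in Shi et al. (2020) and Parys et al. (2026).

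Once Lemma A.1 is available, our deduction of the theorem is the conditioning argument for hard constraints. Shihab et al. (2026) state that argument for a general excluded set of trajectories, including independence of the outputs, and obtain the conditional law by telescoping. Maddison (2016) proves exactness of the related OS\* sampler (Dymetman et al., 2012) using exponential races.

The source itself contains parts of this picture. Its proof of diminishing returns computes the root mass as $E(\varepsilon)$ minus the expanded slack, and finds the probability of expanding a given prefix (its Equations (4) and (6)). Its reproducibility statement also mentions a "phantom model" for that proof. The model is not defined there, and may be a discrete version of our layout. None of these is used in its proof of the main theorem.

## Reproducibility Statement

Appendix A uses only the definitions of Sections 2 and 3 and elementary probability. It assumes no result from the source or from the other cited works. The proofs have not been machine-checked.

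## AI Use Statement

This paper, including its proofs, was written by an AI system.

## Appendix

## A Proofs

**Notation.** Fix an envelope $E$ for a target $\varphi$, with the layout (2) and live sets (3). We write $|B|$ for the length (Lebesgue measure) of a set $B\subseteq\mathbb R$.

**Lemma A.1 (Uniform point).** *Let $\mathcal K$ be a state and $A=A_{\mathcal K}$. Then:*

*(a) $I_u\subseteq A$ for every $u\notin\mathcal K$, and in particular for every complete sequence;*

*(b) $q_u=|I_u\cap A|$ for every $u$, and in particular $q_\varepsilon=|A|$;*

*(c) a descent from $\mathcal K$ has the same distribution as the decoding of a uniform point $x\in A$.*

*Proof.* (a) Let $v\in\mathcal K$. Since $\mathcal K$ is prefix-closed, $u\not\preceq v$. If $v$ is a proper prefix of $u$, then $I_u$ lies in the interval of a child of $v$. Otherwise $u$ and $v$ branch apart, and $I_u$ is disjoint from $I_v$. In both cases $I_u$ misses $S_v$, by (2).

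(b) The numbers $|I_u\cap A|$ satisfy the equations (1) that define the masses. For $u\notin\mathcal K$ this is (a). For $u\in\mathcal K$, intersect (2) with $A$ and use $S_u\cap A=\emptyset$.

(c) Some $w$ has $\varphi(w)>0$, so $|A|>0$ by (a). Suppose decoding has reached an incomplete $u$. Its history so far is exactly the event $x\in I_u$, so $x$ is conditionally uniform on $I_u\cap A$.

- If $u\in\mathcal K$, then by (b), $x$ lies in $I_{ua}$ with probability $q_{ua}/q_u$. This is (D2).
- If $u\notin\mathcal K$, then by (a), $x$ is uniform on all of $I_u$. It avoids $S_u$ with probability $t/E(u)$, where $t=\sum_aE(ua)$. Given that it does, it lies in $I_{ua}$ with probability $E(ua)/t$. This is (D3).

Both processes start at $\varepsilon$ and yield on reaching a complete sequence, so they have the same distribution. ∎

**Theorem A.2 (Soundness, Monotonicity, Termination; Theorem A.3 of the source).** *Run MARS with any envelope $E$ for a target $\varphi$ with $Z>0$. At each iteration, given any history of the earlier iterations:*

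*(a)* (Soundness) *The output, conditioned on there being one, has distribution $\varphi/Z$.*

*(b)* (Monotonicity) *The probability of an output is $Z/q_\varepsilon$. Along every run, $q_\varepsilon$ is non-increasing and this probability is non-decreasing.*

*(c)* (Termination) *The probability of an output is at least $Z/E(\varepsilon)>0$, and almost surely an output appears within finitely many iterations.*

*Proof.* Let $\mathcal K$ be the current state. By Lemma A.1, the iteration yields $w$ with probability

$$
\Pr[x\in I_w]=\frac{|I_w|}{|A_{\mathcal K}|}=\frac{\varphi(w)}{q_\varepsilon}.
$$

Summing over $w$ gives the yield probability $Z/q_\varepsilon$, and dividing by it gives (a).

As $\mathcal K$ grows, $A_{\mathcal K}$ shrinks. Since $q_\varepsilon=|A_{\mathcal K}|$, this gives (b).

Finally, $A_{\mathcal K}\subseteq I_\varepsilon$ gives $q_\varepsilon\le E(\varepsilon)$. Every descent ends by the length bound, and $n$ successive descents all reject with probability at most $(1-Z/E(\varepsilon))^n\to0$. This gives (c). ∎

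**The stream of samples.** The successive outputs are independent, each with distribution $\varphi/Z$. Indeed, condition on any history of completed iterations, and let $T$ be the next iteration that yields. By (a), $\Pr[T=n,\ \text{output}=w]=\Pr[T=n]\,\varphi(w)/Z$. By (c), summing over $n$ gives $\varphi(w)/Z$, whatever the history was.

**The length bound is not essential.** It was used only to ensure that descents end. Without it, decoding continues forever exactly on the set $N=\bigcap_n\bigcup_{u\in\Sigma^n}I_u$. Each of these unions is disjoint and contains the next, so

$$
|N|=\lim_{n\to\infty}\sum_{u\in\Sigma^n}E(u).
$$

If this limit is zero, every descent ends almost surely, and Theorem A.2 holds with the same proof. If it is positive, the first descent runs forever with probability $|N|/E(\varepsilon)>0$, and termination fails. The vanishing of the limit is therefore necessary and sufficient.

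### A.1 Diminishing returns

The source's theorem on the rate of learning also follows from Lemma A.1. The identity in the proof and the final comparison are the source's; the lemma replaces the computations leading to them.

**Corollary A.3 (Theorem A.9 of the source).** *Let $\mathcal K_k$ be the state after $k$ descents, let $\rho_k=q_\varepsilon(\mathcal K_k)/E(\varepsilon)$, and let $X_k=\rho_{k-1}-\rho_k$. Then $\rho_{k-1}\,\mathbb E[X_k\mid\mathcal K_{k-1}]$ is non-increasing in $k$ along every run, and $\mathbb E[\rho_{k-1}X_k]$ is non-increasing in $k$.*

*Proof.* The $k$-th descent deletes the gap of an incomplete $v\notin\mathcal K_{k-1}$ exactly when its point lies in $I_v$. By Lemma A.1, this has probability $E(v)/(\rho_{k-1}E(\varepsilon))$. The gaps are disjoint, so

$$
\rho_{k-1}\,\mathbb E[X_k\mid\mathcal K_{k-1}]=\frac1{E(\varepsilon)^2}\sum_{v\in\Sigma^*\setminus\mathcal K_{k-1}}E(v)\,|S_v|.
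$$

As the state grows, the sum only loses nonnegative terms. This proves the first claim, and taking expectations proves the second. ∎
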